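# Lower Bounds for Sound Value Iteration with Few Starting Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound value iteration extrapolates from step-bounded probabilities to guaranteed bounds on a reachability probability. We ask how much a better extrapolation could gain. We consider deterministic schemes that see the transition probabilities only through synchronous Bellman updates. A scheme may choose $m$ starting vectors adaptively, continue from any nonnegative combination of earlier results, and apply any stopping rule to its whole history, in exact arithmetic. For Markov chains with $n$ states, one starting vector and $n$ iterations are enough. MDPs behave differently. If $T$ bounds the expected time to absorption, sound value iteration reaches precision $\varepsilon$ within $\lceil T\ln\frac{e}{2\varepsilon}\rceil$ iterations. We prove that, for fixed $\varepsilon$ and $\eta$ and all large $T$, every sound scheme needs $(1-\eta)T\ln\frac{e}{2\varepsilon}$ iterations on some two-action MDP with $O(m^3\log^2 m)$ states. The number of states does not depend on $T$. At precision $n^{-n}$, even $(n-7)/20$ starting vectors leave $\Omega(nT)$ iterations, whereas with $n$ starting vectors one iteration suffices.

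## 1 Introduction

Probabilistic model checkers commonly compute reachability probabilities of Markov chains (MCs) and Markov decision processes (MDPs) by value iteration. Since a small change between two iterates does not imply a small error, several variants with guarantees have been developed. Interval iteration [2,3] approaches the solution from two sides. Optimistic value iteration [4] and value iteration with guessing [5] propose bounds and then verify them.

*Sound value iteration* (SVI), due to Quatmann and Katoen [1] and since extended to games [6], extrapolates instead. It computes the probability of having reached the goal after $k$ steps and the probability of still being undecided, and it sums a geometric series. This can make the number of iterations independent of how slowly the model moves. The running MC example of [1] is solved in three iterations.

For MDPs the extrapolation is more constrained. SVI commits to a scheduler and may not lower its upper bound past a *decision value*. Quatmann and Katoen also derive an upper bound that ranges over all schedulers, but set it aside because they see no simple way to update it from one iteration to the next. One may therefore hope to do much better by computing that bound anyway, by remembering more of the history, or by occasionally restarting from an extrapolated vector.

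This paper shows that *on MDPs, all these improvements together leave the worst-case number of iterations asymptotically unchanged, unless the number of restarts is polynomially large in the number of states*. We study deterministic *iteration schemes*. They learn about the probabilities only through synchronous Bellman updates, and they may combine earlier results with nonnegative coefficients for free. Any other vector that they update counts as one of $m$ starting vectors. Memory and computation are unlimited. Let $n$ be the number of states, and let $T$ bound the expected time to absorption. We prove the following for MDPs with two actions.

1. SVI needs at most $\lceil T\ln\frac{e}{2\varepsilon}\rceil$ iterations. For fixed $\varepsilon,\eta$ and large $T$, no sound scheme beats $(1-\eta)T\ln\frac{e}{2\varepsilon}$, already for $n=O(m^3\log^2m)$.
2. At precision $n^{-n}$, the number of starting vectors needed to make the iteration count independent of $T$ is $\Theta(n)$.
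3. For fixed $m$ and a suitable inverse polynomial precision, $2^{\Omega(\sqrt n)}$ iterations are needed even if all positive probabilities are at least $1/(6n)$.

None of this holds for MCs, where a classical extrapolation method stops after $n$ iterations.

Earlier lower bounds are of two kinds. Haddad and Monmege [2] and Feinberg and Huang [7] give models on which a particular algorithm is slow. Such examples leave open whether a better rule could read the answer off the iterates, and for MCs it can. The closest work is that of Goyal and Grand-Clément [8] and Lee and Ryu [9,10], who prove lower bounds for whole classes of methods with discounted or average rewards. They allow signed combinations in every step, but their instances have more states than there are iterations. They therefore say nothing about small, slow models, which are the ones that extrapolation is meant for. We know of no earlier lower bound against arbitrary stopping rules and adaptive restarts in which $n$ is independent of $T$. Some restriction on the updated vectors is unavoidable in this regime, since $n$ unrestricted updates reveal the model.

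Our construction encodes a signal as the difference between two copies of a slow chain. The signal is read through a filter whose response has the wrong sign for a long time, and a nondeterministic choice cuts off that sign exactly. No trace of the signal gets through in the meantime, however it is scaled. We connect many such gadgets along directions orthogonal to the starting vectors chosen so far. This last step is the resisting oracle of Nemirovski and Yudin [11]. Balaji et al. [12] also simulate signed arithmetic inside value iteration, for a different purpose.

## 2 Preliminaries

We write $\mathbf 1_A$ for the indicator vector of a set $A$, and $a^+=\max(a,0)$.

### 2.1 Models and Measures

An MDP has a set $S$ of $n$ states, an initial state $s_I$, and transition probabilities $\mathbf P(s,\alpha,s')$ for the actions $\alpha$ enabled in $s$. An MC is an MDP with one action. Let $G\neq\emptyset$ be the goal states, $S_0$ the states that cannot reach $G$, and $S_?$ the remaining states. As in [1], every scheduler is assumed to leave $S_?$ almost surely. States outside $S_?$ are absorbing.

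The *horizon* is the largest expected number of steps until $S_?$ is left, over all states and schedulers. For $v\in\mathbb R^S$ let
$$Q(v)[s,\alpha]=\sum_{s'}\mathbf P(s,\alpha,s')\,v[s'],\qquad f(v)[s]=\max_\alpha Q(v)[s,\alpha].$$
The vector $x^*$ of maximal probabilities to reach $G$ satisfies $f(x^*)=x^*$. Given $\varepsilon\in(0,\frac12)$, the task is to find a number at distance less than $\varepsilon$ from $x^*[s_I]$.

### 2.2 Sound Value Iteration as an Iteration Scheme

**Definition 1 (Iteration Scheme).** An *iteration scheme with $m$ starting vectors* is a deterministic procedure. It is given $\varepsilon$, an integer bound $T$ on the horizon, and the graph of the MDP, including $s_I$, $G$ and the actions. It is not given the probabilities. Iteration $k$ has three steps.

1. The scheme may add arbitrary vectors of $\mathbb R^S$ to an initially empty set $W$, subject to $|W|\le m$.
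2. It selects a possibly infinite set $V_k$ of *queries*. Each has the form $w+\lambda_1f(v_1)+\dots+\lambda_jf(v_j)$ with $w\in\operatorname{span}W$, $j\geq 0$, $\lambda_i\ge0$ and $v_i\in V_1\cup\dots\cup V_{k-1}$.
3. It is told $Q(v)$ for all $v\in V_k$, and may then stop with a result.

Every decision may depend in any way on all earlier answers. The scheme is *sound* if its result is always at distance less than $\varepsilon$ from $x^*[s_I]$.

Damping and anchoring [9] cost no starting vectors. Neither does scaling or shifting an iterate on $S_?$, once $\mathbf 1_G,\mathbf 1_{S_?}\in W$. A restart from any other vector costs at most one. With the $n$ unit vectors as starting vectors, a single iteration reveals $\mathbf P$.

We recall SVI with initial bounds $\ell_0=0$ and $u_0=1$. It starts from $x_0=\mathbf 1_G$ and $y_0=\mathbf 1_{S_?}$. In iteration $k$ it selects at each state an action maximizing $Q(x_{k-1}+u_{k-1}y_{k-1})$, and updates both vectors with that action. Ties are left open in [1], and we resolve them towards larger $Q(y_{k-1})$. The bounds $\ell_k,u_k$ are tightened using the ratios $x_k[s]/(1-y_k[s])$, subject to $d_k\le u_k\le u_{k-1}$. The decision value $d_k$ is the least $u$, possibly $-\infty$, for which all selections so far remain maximizing. SVI stops when $y_k[s_I](u_k-\ell_k)<2\varepsilon$.

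Let $\Phi_k(u)=f^k(\mathbf 1_G+u\mathbf 1_{S_?})$, so that
$$\Phi_k(u)[s]=\max_\sigma\big(\Pr\nolimits^\sigma_s(\lozenge^{\le k}G)+u\cdot\Pr\nolimits^\sigma_s(\square^{\le k}S_?)\big).$$

**Lemma 1.** *Interval iteration and SVI can be run as iteration schemes with two starting vectors.*

*Proof.* Take $W=\{\mathbf 1_G,\mathbf 1_{S_?}\}$ and $V_{k+1}=\{\Phi_k(u)\mid u\in\mathbb R\}$. Interval iteration uses $u=0$ and $u=1$.

For SVI we claim that $\Phi_k(u)=x_k+uy_k$ whenever $d_k\le u\le u_k+\zeta_k$, for some $\zeta_k>0$. This is clear for $k=0$. The actions selected in iteration $k+1$ maximize $Q(x_k+uy_k)$ for $d_{k+1}\le u\le u_k$. By the tie-breaking rule they also do so slightly above $u_k$. The claim follows because $d_k\le d_{k+1}\le u_{k+1}\le u_k$.

Since $Q$ is linear, the answers for two such values of $u$ determine $Q(x_k)$ and $Q(y_k)$. These are all that SVI uses in iteration $k+1$. ∎

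*Remark 1.* This scheme also knows the bound $\max_\sigma\hat u^\sigma_k$ that is set aside in [1, Sect. 4.1]. Write $x^\sigma,y^\sigma$ for the two $k$-step probabilities under $\sigma$, and assume $y^\sigma<1$ for all $\sigma$. Then
$$\hat u_k^\sigma=x^\sigma[s_I]+y^\sigma[s_I]\cdot\max_{s\in S_?}\frac{x^\sigma[s]}{1-y^\sigma[s]}.$$
The largest ratio $u^*$ over all $s$ and $\sigma$ is the least $u$ with $\Phi_k(u)\le u$ on $S_?$. Moreover $\max_\sigma\hat u^\sigma_k=\Phi_k(u^*)[s_I]$. Indeed, if $u^*$ is attained at $s_I$, both sides equal $u^*$. If it is attained at another state, a scheduler can act independently on paths from that state and on paths from $s_I$.

**Proposition 1.** *On MDPs of horizon at most $T$, SVI and interval iteration stop within $\lceil T\ln\frac e{2\varepsilon}\rceil$ iterations.*

*Proof.* Fix a state and a scheduler. Let $p_k=\Pr(\square^{\le k}S_?)$ and $t_k=\sum_{i\ge k}p_i$. The expected remaining time is always at most $T$, so $t_k\le Tp_k$. Hence $t_0\le T$ and $t_{k+1}=t_k-p_k\le(1-1/T)t_k$. As $p_k$ is nonincreasing, for $k\ge T$ we get
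$$p_k\le t_{k-T+1}/T\le(1-1/T)^{k-T+1}<e^{1-k/T}.$$
For $k\ge T\ln\frac e{2\varepsilon}$ this gives $p_k<2\varepsilon$. The intervals of both algorithms have width at most the largest such $p_k$. ∎

## 3 Iteration Schemes for MCs

For MCs, a better stopping rule removes the dependence on $T$ altogether. The following is the finite termination of minimal polynomial extrapolation [13]. We include it for contrast. It relies on exact arithmetic.

**Proposition 2.** *A scheme with one starting vector determines $x^*$ on every MC within $n$ iterations.*

*Proof.* Let $x_k=f^k(\mathbf 1_G)$ and $b_k=x_{k+1}-x_k$. The $b_k$ vanish outside $S_?$, so there is a relation $b_j=\sum_{i<j}a_ib_i$ with $j\le|S_?|$. It is known after $j+1\le n$ iterations. Since $f$ is linear and $f(b_k)=b_{k+1}$, we have $b_{k+j}=\sum_{i<j}a_ib_{k+i}$ for all $k$. This determines every $b_k$, and hence $x^*=x_0+\sum_kb_k$. ∎

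## 4 Iteration Schemes for MDPs

Our main result is that the bound of Proposition 1, including its constant, is optimal for schemes with few starting vectors.

**Theorem 1.** *Fix $\varepsilon\in(0,\frac12)$ and $\eta\in(0,1)$. For every $m\ge2$ there are $n=O(m^3\log^2m)$ and $T_0$ with the following property. For all $T\ge T_0$, every sound scheme with $m$ starting vectors needs more than*
$$(1-\eta)\,T\ln\frac e{2\varepsilon}$$
*iterations on some MDP with $n$ states, two actions and horizon at most $T$.*

At high precision, the dependence on $T$ survives a linear number of starting vectors.

**Theorem 2.** *Let $m\ge1$, $n=20m+7$, $\varepsilon\le n^{-n}$ and $T\ge8$. Every sound scheme with $m$ starting vectors needs more than $m\lfloor T/8\rfloor$ iterations on some MDP with $n$ states, two actions and horizon at most $T$.*

For $\varepsilon=n^{-n}$ this is within a factor $O(\log n)$ of Proposition 1. Very small transition probabilities are not essential either.

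**Theorem 3.** *Let $m\ge1$, $L\ge3$, $n=8L(mL+m+1)+3$, $\varepsilon\le(2n)^{-(2m+3)}$ and $T\geq 2^{L+3}$. Every sound scheme with $m$ starting vectors needs more than $\lfloor2^L/5\rfloor$ iterations on some MDP with $n$ states, two actions and horizon at most $T$, in which all positive probabilities are at least $1/(6n)$.*

We first illustrate how a choice can hide information.

*Example 1.* Let $\top$ be the goal and $\bot$ a sink. The initial state moves to $s_1$ with probability $q$ and to $s_2$ otherwise. States $s_3$ and $s_4$ loop with probability $1-10^{-6}$. On leaving, they go to $\top$ with probability $0.9$ and $0.1$ respectively, and otherwise to $\bot$.

In both $s_1$ and $s_2$, action $\beta$ leads to $s_4,\top,\bot$ with probabilities $0.5,0.2,0.3$. Only $s_1$ has an action $\alpha$, which leads to $s_3$ or $\bot$ with equal probability. The maximal reachability probability is $0.25+0.2q$.

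For every $u$, the advantage of $\beta$ over $\alpha$ at $\Phi_k(u)$ is $0.4(1-10^{-6})^k-0.2$. Hence $\Phi_k(u)[s_1]=\Phi_k(u)[s_2]$ for more than 690,000 iterations. During this time, no answer given to the scheme of Lemma 1 depends on $q$.

A third starting vector $\mathbf 1_{\{s_1\}}$ would reveal $q$ at once. The rest of this section builds MDPs that withstand every choice of starting vectors.

### 4.1 Hiding a Signal Behind a Choice

**Definition 2 (Delay Line).** A *delay line* consists of a finite set $D$ of positions, a substochastic matrix $N\in\mathbb R^{D\times D}$ with $N^t\to0$, and a vector $\psi\in\mathbb R^D$ with $\|\psi\|_1=1$. Let $\chi=\mathbf 1-N\mathbf 1$ be the vector of exit probabilities.

- The *gain* is $g=\sum_l\psi[l]$. We require $g>0$.
- The *duration* $\theta$ is the largest expected number of steps from a position up to and including the exit.
- The line has *delay* $\tau$, an integer $\tau\geq1$, if $\psi\cdot N^t\chi\le0$ for all $0\le t<\tau$.

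The numbers $\psi\cdot N^t\chi$ sum to $g$. The response of the line is thus positive in total, but nonpositive for the first $\tau$ steps.

A *frame* consists of a delay line, a finite set $Z$ of *cells* with $0\notin Z$, and for each $p\in Z\cup\{s_I\}$ a probability vector $R_p$ on $Z\cup\{0\}$ with positive entries. The scheme may know the frame. The *hidden data* are vectors $C_p\in\mathbb R^{Z\cup\{0\}}$ with $|C_p[q]|<R_p[q]$ for all $q$, and a sign $o_p\in\{\pm1\}$ for each cell.

These define an MDP with $2|Z||D|+3$ states. They are $s_I$, the goal $\top$, a sink $\bot$, and the triples $(p,l,b)\in Z\times D\times\{\pm1\}$. So each cell contains two copies of the line. For $c=\pm C_p$, let $J(p,c)$ be the distribution
$$(q,l,b)\mapsto\frac{R_p[q]\,|\psi[l]|+b\,c[q]\,\psi[l]}2,\qquad\top\mapsto\frac{R_p[0]+c[0]}2,\qquad\bot\mapsto\frac{R_p[0]-c[0]}2.$$

State $s_I$ moves according to $J(s_I,C_{s_I})$. State $(p,l,b)$ has two actions $\alpha$ and $\beta$. Under both, it moves to $(p,l',b)$ with probability $N[l,l']$ and *jumps* with probability $\chi[l]$. The jump follows $J(p,C_p)$ if the action is $\alpha$ and $b=o_p$. In all other cases it follows $J(p,-C_p)$.

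The graph does not depend on the hidden data, and $S_0=\{\bot\}$. Under every scheduler, the cells entered by successive jumps form an MC with rows $R_p$, in which $0$ stands for absorption. Each visit to a cell takes at most $\theta$ steps in expectation.

For $v\in\mathbb R^S$ and $p\in Z$ define
$$\Delta_p(v)[l]=\frac{v[p,l,+1]-v[p,l,-1]}2,\qquad z_p(v)=\psi\cdot\Delta_p(v),\qquad z_0(v)=\frac{v[\top]-v[\bot]}2.$$
Let $X_p(v)=C_p\cdot z(v)$ for $p\in Z\cup\{s_I\}$. The expectation of $v$ under $J(p,\pm C_p)$ is
$$M_p(v)\pm X_p(v),\tag{1}$$
where $M_p(v)$ depends only on $v$ and the frame. In particular, if $X_p(v)=0$, then $Q(v)$ does not change when we replace $C_p$ by $0$ and $o_p$ by any sign.

**Lemma 2.** *For every cell $p$ and every $v\in\mathbb R^S$,*
$$\Delta_p(f(v))=N\Delta_p(v)+o_p\,X_p(v)^+\chi\qquad\text{and}\qquad z_p(x^*)=g\,o_p\,X_p(x^*)^+.$$

*Proof.* By (1), the best jump is worth $M_p+|X_p|$ in copy $o_p$ and $M_p-X_p$ in the other copy. Half the difference is $X_p^+$, which gives the first equation. For $v=x^*$ it reads $(I-N)\Delta_p=o_pX_p^+\chi$. As $I-N$ is invertible and $(I-N)\mathbf 1=\chi$, we get $\Delta_p(x^*)=o_pX_p(x^*)^+\mathbf 1$. Now take the inner product with $\psi$. ∎

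### 4.2 Answering the Queries of a Scheme

A *chain* of length $r$ consists of a vector $c_0$ and *links* $(B_1,c_1),\dots,(B_r,c_r)$. The sets $B_j\subseteq Z$ are pairwise disjoint, and $c_j\in\mathbb R^{Z\cup\{0\}}$. With $B_{r+1}=\{s_I\}$, we require:

- **(C1)** For $j\ge1$, the vector $c_j$ vanishes on $\{0\}\cup B_1\cup\dots\cup B_{j-1}$.
- **(C2)** For $j\ge0$, we have $|c_j[q]|<R_p[q]$ for all $p\in B_{j+1}$ and all $q$.

The first $j$ links define an MDP $\mathcal M_j$. For $p\in B_i$ with $i\le j$, put $C_p=c_{i-1}$, and let $o_p$ be the sign of $c_i[p]$, taken as $+1$ at zero. All other $C_p$ are $0$, and all other signs are $+1$.

The MDPs $\mathcal M^+$ and $\mathcal M^-$ arise from $\mathcal M_r$ by setting $C_{s_I}=\pm c_r$. No transition enters $s_I$, so they share the vector $z(x^*)$. Put
$$Y_j=c_j\cdot z(x^*).$$
By (1), their values at $s_I$ differ by $2Y_r$.

A *builder* is a rule that produces a chain online. It first fixes $c_0$. For $j=1,\dots,r$ it then receives a subspace $E_j\subseteq\mathbb R^Z$ of dimension at most $m|D|$, and returns a link with $c_j\perp E_j$.

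**Lemma 3.** *Consider a frame with delay $\tau$ whose MDPs have horizon at most $T$. Suppose it has a builder of length $r\ge2m+2$ whose chains all satisfy $Y_r\ge\varepsilon$. Then every sound scheme with $m$ starting vectors needs more than $(r-2m-1)\tau$ iterations on some MDP over this frame.*

*Proof.* We construct a chain such that the scheme receives the same answers on $\mathcal M^+$ and $\mathcal M^-$ during these iterations. The two values differ by at least $2\varepsilon$, so a sound scheme cannot stop.

*The answers.* At any time, let $E\subseteq\mathbb R^Z$ be spanned by the vectors $(\Delta_p(w)[l])_{p\in Z}$ with $w\in W$ and $l\in D$. This space only grows, and its dimension is at most $m|D|$. We maintain a *front* $j$ and an *age* $a$, initially $j=1$ and $a=0$. After step 1 of each iteration we do the following.

- If $W$ has just grown, we increase $j$ by two and set $a=0$. Otherwise, if $a=\tau$, we increase $j$ by one and set $a=0$.
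- We obtain any missing links up to index $j+1$ from the builder, giving it the current $E$.
- We answer all queries according to $\mathcal M_{j+1}$, and then increase $a$ by one.

In iteration $k\le(r-2m-1)\tau$ we have $j\le1+2m+\lfloor(k-1)/\tau\rfloor\le r-1$, so the links do not run out. After these iterations, or when the scheme stops, we complete the chain using the final $E$.

Whenever $W$ grows, the front moves past all links obtained so far. Hence, at the time of every answer,
$$c_i\perp E\quad\text{for all }j\le i\le r,\tag{2}$$
including the links that are obtained later.

*The invariant.* Let $\mathcal K(j,a)$ be the set of $v\in\mathbb R^S$ with
$$\Delta_p(v)=\begin{cases}\Gamma_p+o_p\kappa&\text{for }p\in B_j,\\ \Gamma_p&\text{for }p\notin B_1\cup\dots\cup B_j,\end{cases}$$
for some $\Gamma$ and $\kappa$ of the following kind. The matrix $\Gamma\in\mathbb R^{Z\times D}$ has rows $\Gamma_p$ and all its columns lie in $E$. The vector $\kappa$ is a nonnegative combination of $\chi,N\chi,\dots,N^{a-1}\chi$, so that $\kappa=0$ if $a=0$.

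The set $\mathcal K(j,a)$ is a convex cone containing $\operatorname{span}W$. It grows with $a$ and with $E$, and it is contained in $\mathcal K(j',0)$ for $j'>j$. Thus the current cone never shrinks.

Let $v$ lie in the current cone at the time of an answer. Then $\psi\cdot\kappa\le0$, because $a\le\tau$. Also $\Gamma\psi\in E$. So (C1) and (2) give
$$c_j\cdot z(v)=(\psi\cdot\kappa)\sum_{p\in B_j}|c_j[p]|\le0,\qquad c_i\cdot z(v)=0\quad\text{for }i>j.\tag{3}$$

This has two consequences. First, $\mathcal M^+$, $\mathcal M^-$ and $\mathcal M_{j+1}$ differ only in the hidden data of $B_{j+2},\dots,B_{r+1}$. By (3), $X_p(v)=0$ on these sets in all three MDPs. So $Q(v)$ is the same in all three.

Second, (3) gives $X_p(v)^+=0$ for all cells outside $B_1\cup\dots\cup B_j$. All cells in $B_j$ have the same value $X_p(v)^+=\lambda\ge0$. By Lemma 2, $f(v)\in\mathcal K(j,a+1)$, with witnesses $\Gamma N^{\mathsf T}$ and $N\kappa+\lambda\chi$.

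Every query is an element of $\operatorname{span}W$ plus a nonnegative combination of earlier vectors $f(v)$. By induction, every query lies in the current cone. All our answers are therefore correct for both $\mathcal M^+$ and $\mathcal M^-$. ∎

### 4.3 Obtaining the Exact Constant

We now prove Theorem 1. This calls for a line whose delay is almost its duration and whose gain is almost one.

It suffices to prove the bound with factor $(1-\eta)^6$, since we can then replace $\eta$ by $\eta/6$. Put
$$\Lambda=\ln\frac1{2\varepsilon},\quad h=\Big\lceil\frac{2m+2}\eta\Big\rceil,\quad r=h+\lfloor(1-\eta)(h-1)\Lambda\rfloor,\quad\gamma=\frac{\min(\eta,\,1-e^{-\eta\Lambda})}{5r}.$$
Let $L$ be the least positive integer with $e^{-\eta^2L/2}\le\gamma/(2L)$. Then $L\ge1/\eta$ and $L=O(\log m)$. Further put
$$\omega=\Big\lceil\frac{m(L+1)}\gamma\Big\rceil,\qquad\tau=\Big\lfloor\frac{(1-\eta)^3(T-1)}h\Big\rfloor.$$
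Choose $T_0$ such that $\tau\ge L$ and $h\tau\ge(1-\eta)^4T$ for all $T\ge T_0$.

**The line.** Let $D=\{0,\dots,L\}$ and $\delta=(1-\eta)L/\tau$. Each position loops with probability $1-\delta$. Otherwise it moves one position down, or exits if it is position $0$. Let $\psi[L]=1-\gamma$ and $\psi[l]=-\gamma/L$ for $l<L$. Then
$$g=1-2\gamma,\qquad\theta=\frac{L+1}\delta\le\frac\tau{(1-\eta)^2}.$$

We have $(N^t\chi)[l]=\delta\Pr(A_t=l)$, where $A_t$ is binomial with parameters $t$ and $\delta$. For $t<\tau$ its mean is at most $(1-\eta)L$. Markov's inequality applied to $(1-\eta)^{-A_t}$ gives
$$\pi:=\Pr(A_t\ge L)\le\big(e^\eta(1-\eta)\big)^L\le e^{-\eta^2L/2}\le\frac\gamma{2L}.$$
Hence $\psi\cdot N^t\chi\le\delta\big(\pi-\frac\gamma L(1-\pi)\big)\le0$. So the line has delay $\tau$.

**The frame.** Let $Z$ be the disjoint union of sets $B_1,\dots,B_r$ of size $\omega$, and let $B_0=\{0\}$. The number of states is
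$$n=2r\omega(L+1)+3=O(m^3\log^2m),$$
independently of $T$. Put $\mu_j=1-1/h$ for $h\le j<r$, and $\mu_j=1$ for the other $j\in\{0,\dots,r\}$. Write $U(A)$ for the uniform distribution on $A$. For $p\in B_{j+1}$ let
$$R_p=(1-\gamma)\big(\mu_jU(B_j)+(1-\mu_j)U(B_0)\big)+\gamma\,U(Z\cup\{0\}).$$

To bound the horizon, let $\phi[q]=\min(j,h)$ for $q\in B_j$. For $0\le j<r$ we have $\mu_j\min(j,h)=\min(j+1,h)-1$. So every cell $p$ satisfies
$$R_p\cdot\phi\le\phi[p]-1+\gamma h\le\phi[p]-(1-\eta).$$
The expected number of visits to cells is therefore at most $h/(1-\eta)$. The horizon is at most $1+h\tau/(1-\eta)^3\le T$.

**The builder.** Let $c_0=(1-\gamma)\mathbf 1_{\{0\}}$. Given $E_j$, consider the vectors that are supported on $B_j$, have entries in $[-1,1]$, and are orthogonal to $E_j$. They form a nonempty polytope. As in the rounding argument of Beck and Fiala [14], we take a vertex $\xi$. There are at most $m(L+1)\le\gamma\omega$ orthogonality equations, so at least $(1-\gamma)\omega$ entries of $\xi$ equal $\pm1$. Return $B_j$ and
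$$c_j=(1-\gamma)\,\mu_j\,\xi/\omega.$$
Conditions (C1) and (C2) hold, and $\|c_j\|_1\ge(1-\gamma)^2\mu_j$.

We have $Y_0=(1-\gamma)/2$. Lemma 2 gives $Y_j=g\|c_j\|_1Y_{j-1}^+\ge(1-4\gamma)\mu_jY_{j-1}^+$. Using $(1-1/h)^{h-1}\ge1/e$, we obtain
$$Y_r\ge\tfrac12(1-5r\gamma)(1-1/h)^{r-h}\ge\tfrac12e^{-\eta\Lambda}e^{-(1-\eta)\Lambda}=\varepsilon.$$

Lemma 3 now applies. Since $2m+2\le\eta h$ and $h-1\ge(1-\eta)h$, the number of iterations exceeds
$$(r-2m-1)\tau\ge(1-\eta)^2(1+\Lambda)\,h\tau\ge(1-\eta)^6\,T\ln\frac e{2\varepsilon}.$$
This proves Theorem 1. ∎

### 4.4 Linearly Many Starting Vectors

The previous builder spends many cells on each link to keep the signal strong. If the signal may decay, one cell per link is enough, provided that its location is chosen late.

**Lemma 4.** *Take a line with gain $1/3$, delay $\tau$ and duration $\theta\le T/2$. Let $r\ge2m+2$, $|Z|=m|D|+r$ and $\varepsilon\le(18|Z|)^{-(r+1)}$. Then every sound scheme with $m$ starting vectors needs more than $(r-2m-1)\tau$ iterations on some two-action MDP with $2|Z||D|+3$ states and horizon at most $T$.*

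*Proof.* For all $p$, let $R_p[0]=1/2$ and $R_p[q]=1/(2|Z|)$ for $q\in Z$. The horizon is at most $\max(2\theta,1+\theta)\le T$.

Put $\lambda=1/(3|Z|)$ and $c_0=\lambda\mathbf 1_{\{0\}}$. The builder chooses singletons $B_j=\{p_j\}$. In step $j$, more than $m|D|$ cells are still unused. So some nonzero vector supported on them is orthogonal to $E_j$. Scale it so that an entry of largest absolute value equals $\lambda$. Call the result $c_j$, and let $p_j$ be the index of that entry. Conditions (C1) and (C2) hold.

Let $\zeta_0=z_0(x^*)=1/2$, let $\zeta_j=z_{p_j}(x^*)$ for $j\geq1$, and put $\Sigma_j=\zeta_{j+1}+\dots+\zeta_r$. By Lemma 2, $z_p(x^*)=0$ for the cells that are never used, and $\zeta_{j+1}=Y_j^+/3\geq0$. Together with (C1), this gives
$$|Y_j-\lambda\zeta_j|\le\lambda\Sigma_j.$$

We show $\Sigma_j\le\zeta_j/2$ by downward induction, starting from $\Sigma_r=0$. If it holds for $j+1$, then
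$$\Sigma_j\le\tfrac32\zeta_{j+1}\le\tfrac\lambda2(\zeta_j+\Sigma_j).$$
Since $\lambda\le1/3$, it also holds for $j$.

Consequently $Y_j\ge\lambda\zeta_j/2$ and $\zeta_{j+1}\ge\lambda\zeta_j/6$. So $Y_r\ge(\lambda/6)^{r+1}\ge\varepsilon$, and Lemma 3 applies. ∎

*Proof of Theorem 2.* Let $\tau=\lfloor T/8\rfloor$. Use the transitions of the line in Sect. 4.3 with $D=\{0,1\}$ and $\delta=1/(2\tau)$, and put $\psi=(-\frac13,\frac23)$. The gain is $1/3$ and the duration is $4\tau\le T/2$. For $t<\tau$,
$$\psi\cdot N^t\chi=\tfrac\delta3(1-\delta)^{t-1}\big((2t+1)\delta-1\big)\le0.$$
Apply Lemma 4 with $r=3m+1$. Then $|Z|=5m+1$ and there are $20m+7=n$ states. The condition on $\varepsilon$ holds because $(18|Z|)^{r+1}\le n^{6m+4}\le n^n$. ∎

*Proof of Theorem 3.* We replace the slow loops by chains that reset, as in the example of Haddad and Monmege [2]. The line tosses a fair coin until it sees $L$ consecutive heads, does the same once more, and then exits. This takes $2L$ positions. The duration is $2(2^{L+1}-2)\le T/2$. Let $\psi$ be $\frac23$ at the start of the first phase, $-\frac13$ at the start of the second phase, and zero elsewhere.

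Let $A$ and $A'$ be the independent lengths of the two phases. The line has delay $\tau=\lfloor2^L/5\rfloor$ if
$$2\Pr(A+A'=t)\le\Pr(A=t)\qquad\text{for }1\le t\le\tau.$$
Every value of $A$ has probability at most $2^{-L}$, so the left side is at most $2t\,4^{-L}\le\frac25\,2^{-L}$. For $t<L$ both sides vanish, and for $t=L$ the right side is $2^{-L}$. For $t>L$ it equals
$$2^{-L-1}\Pr(A>t-L-1)\ge2^{-L-1}(1-t2^{-L})\ge\tfrac25\,2^{-L}.$$

Apply Lemma 4 with $r=2m+2$. Then $|Z|=2(mL+m+1)$ and $n=4L|Z|+3\ge12|Z|$, so the condition on $\varepsilon$ holds. Every positive transition probability is at least
$$\frac12\cdot\frac12\cdot\frac13\Big(\frac1{2|Z|}-\frac1{3|Z|}\Big)=\frac1{72|Z|}\ge\frac1{6n}.\qquad∎$$

*Remark 2.* The three theorems also hold for minimal reachability probabilities. Let the jump follow $J(p,-C_p)$ for action $\alpha$ in copy $-o_p$, and $J(p,C_p)$ otherwise. The optimal jumps are then worth $M_p+X_p$ in copy $o_p$ and $M_p-|X_p|$ in the other copy, so Lemma 2 is unchanged.

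## 5 Conclusion

On MCs, extrapolation can make the number of iterations independent of the horizon. On MDPs, the worst-case bound of SVI is already asymptotically optimal among deterministic iteration schemes with few starting vectors. In particular, removing the decision value or using the bound over all schedulers would not improve it.

The lower bounds concern the information contained in synchronous updates. They do not cover Gauss–Seidel sweeps, randomly chosen starting vectors, or methods that read the transition matrix directly. Nor do they cover methods that alter their vectors more than $m$ times in ways other than those of Definition 1, such as momentum methods [8] or the nested guesses of [5]. For constant precision, the number of starting vectors needed to beat the bound of SVI by a constant factor lies between $n^{1/3-o(1)}$ and $n$. Its exact order remains open.
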